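# Limits on the Growth of AC Huffman Code Length under Coarser JPEG Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much longer the AC Huffman code of an image can become when its JPEG quantization table is made coarser. With the typical Huffman tables the growth factor is at most 19/13, and a luminance block attains this value. For a truncating quantizer, growth is impossible once every quantization factor is multiplied by at least 32 (typical luminance table), 16 (typical chrominance table), or 8 (optimized Baseline tables). No smaller integers suffice. With rounding and the typical luminance table, the code-lengths of an image at the IJG quality settings 30 to 90 can come in any order. Even the maximum code-length over all blocks can grow, if quantization factors above 255 are admitted.

## I. INTRODUCTION

The size of a JPEG file [1] is controlled through the quantization table. An encoder which has exceeded its bit budget enlarges the quantization factors and tries again, expecting a shorter code. Statistical rate models [3] describe this behavior for ordinary pictures. However, buffer sizes and storage guarantees call for statements which hold for every picture.

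Horie [2] derived such statements in the form of upper limits on the AC code-length of an 8x8 block. The DCT configurations of pixel blocks lie in a rotated cube, which he enlarged to a ball. On the ball he showed that passing to a finer, power-of-2 quantization table cannot lower the maximum code-length [2, Proposition 3]. He left undecided whether this holds on the cube. Behind this lies a more basic question: *can a coarser table lengthen the code of a given image, by how much, and how much coarser must it be to exclude this?*

No coefficient grows under a coarser table. However, a coefficient which becomes zero joins two runs of zeros, and the joined run may be the more expensive one. This coupling between coefficients is well known, and rate-distortion optimized encoders handle it by dynamic programming for each individual image [4], [5]. We know of no earlier work which bounds its effect over all images.

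In this work we answer the question for actual 8-bit pixel blocks. Theorems 1 and 2 limit the growth, Theorem 3 shows that over wide ranges of tables the code-lengths obey no ordering at all, and Theorem 4 shows that the limits are sharp. Theorem 5 decides Horie's question in the negative, by means of a table with factors outside the Baseline range.

## II. JPEG BASELINE CODING AND THE EXISTENCE OF PIXEL BLOCKS

A *block* is an 8x8 matrix $f$ of integers in $[-128,127]$, and an *image* is a finite collection of blocks. The DCT is the orthogonal map $F=K^TfK$, where $K_{x0}=1/\sqrt8$ and $K_{xu}=\frac12\cos\frac{(2x+1)u\pi}{16}$ for $u\ge1$. We write $F(k)$, $k=1,\dots,63$, for the AC coefficients in zigzag order. They satisfy $\sum_kF(k)^2<2^{20}$ [2, Proposition 1]. We will use the following positions:

| $k$ | 1 | 3 | 15 | 19 | 35 | 52 | 53 | 54 |
|---|---|---|---|---|---|---|---|---|
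| $(u,v)$ | (0,1) | (2,0) | (0,5) | (4,1) | (7,0) | (4,6) | (3,7) | (4,7) |

Let $\varepsilon=(1,-1,-1,1,1,-1,-1,1)$, so that $K_{x4}=\varepsilon_x/\sqrt8$.

A quantization table $Q$ consists of positive integers. It is a *Baseline* table if they are at most 255. Inequalities between tables are meant entrywise, and $Q\equiv q$ denotes a constant table. As in [2], the quantized coefficient $D(k)$ is $F(k)/Q(k)$ *truncated* toward zero, unless *rounding* to the nearest integer is specified. Its *size* is the least $s\ge0$ with $|D(k)|<2^s$, and is at most 10.

A coefficient of size $s>0$ preceded by $r\le15$ zeros is coded as the symbol $(r,s)$ and takes $len(r,s)=h(r,s)+s$ bits, where $h\le16$ is the length of the Huffman code. Each further group of 16 zeros takes one ZRL code of $Z$ bits, so we set $len(r+16,s)=len(r,s)+Z$. Zeros at the end of the block take a single EOB code. The total is denoted by $len_Q(f)$, and for an image it is summed over the blocks. As in [2], stuffed bytes are not counted.

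Table I lists the values for the typical tables of [1, annex K]. For $r\le15$ they are nondecreasing in $r$ and strictly increasing in $s$.

Table I: $len(r,s)$ for $r=0,1,\dots,15$. Each list continues with the value $16+s$.

| Size | Luminance (ZRL 11, EOB 4) | Chrominance (ZRL 10, EOB 2) |
|---|---|---|
| 1 | 3 5 6 7 7 8 8 9 10 10 10 11 11 12 17 17 | 3 5 6 6 7 7 8 8 9 10 10 10 10 12 15 16 |
| 2 | 4 7 10 11 12 13 14 14 17 18 | 5 8 10 10 11 12 13 13 18 |
| 3 | 6 10 13 15 19 | 7 11 13 13 19 |
| 4 | 8 13 16 20 | 9 13 16 16 20 |
| 5 | 10 16 21 | 10 16 20 21 |
| 6 | 13 22 | 12 18 22 |
| 7 | 15 23 | 14 23 |
| 8 | 18 24 | 17 24 |
| 9 | 25 | 19 25 |
| 10 | 26 | 22 26 |

An encoder may also choose its own Huffman table. An *admissible* table assigns lengths $h\in\{1,\dots,16\}$ to some of the symbols, among which we count ZRL and EOB, such that $\sum2^{-h}<1$. The inequality is strict because [1] excludes the all-ones code. The *optimized code-length* $len^*_Q$ of an image is its least code-length over the admissible tables which contain all of its symbols.

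Our examples must be real blocks, and not merely points of the ball. Several of them are obtained by randomized rounding [6].

Proposition 1. *Let $a(1),\dots,a(63)$ be real numbers with $\sum|a(k)|\le528$, and let at most two positions be marked. Then there is a block with $|F(k)-a(k)|<2$ at all AC positions and $|F(k)-a(k)|<1$ at the marked ones. Its pixels have amplitude at most $\lceil0.2405\sum|a(k)|\rceil$.*

*Proof.* Take the inverse DCT of $a$ with zero DC coefficient. Since $|K_{xu}K_{yv}|<0.2405$, its entries have amplitude at most $0.2405\sum|a(k)|<127$. Round each entry up or down, independently and without bias. The basis vectors have unit length, so by Hoeffding's inequality [7] a given coefficient moves by $t$ or more with probability at most $2e^{-2t^2}$. The probability of any failure is thus at most $126e^{-8}+4e^{-2}<1$. ∎

## III. GENERAL STRATEGY

Let $Q\le Q'$ be a *fine* and a *coarse* table. We cut the zigzag sequence of a block behind each coefficient which is non-zero under $Q'$. This yields *segments*, each ending in such a coefficient, and possibly a *tail* which is zero under $Q'$. A coefficient which is non-zero under $Q'$ is also non-zero under $Q$. Hence both codes split at the cuts, and we can compare them piece by piece.

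For the typical tables we first bound the cost of the coefficients which disappear. Define
$$c(0)=0,\quad c(n)=len(n-1,1)\ \ (1\le n\le14),\quad c(15)=12,\quad c(n+16)=c(n)+Z .$$

Proposition 2. *A sequence of $n$ coefficients whose last member is non-zero takes at least $c(n)$ bits.*

*Proof.* This is clear if only one member is non-zero. Table I shows that
$$len(n-1,1)\ge\frac{Zn}{16}+\frac{15}{8},\qquad c(n)\le\frac{Zn}{16}+\frac{17}{4}\qquad(n\ge1).\tag{1}$$
With two or more non-zero members, the length is therefore at least $Zn/16+15/4\ge c(n)-1/2$. Since it is an integer, the assertion follows. ∎

Consider a segment whose last coefficient has coarse size $s$ and fine size $\sigma\ge s$. Under $Q$, let this coefficient be preceded by a run of $r$ zeros, and let $n$ further positions of the segment precede the run. Set
$$A=len(n+r,s),\qquad B=c(n)+len(r,\sigma).\tag{2}$$
The coarse length of the segment is $A$, and its fine length is at least $B$.

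Reducing $n$ or $r$ by 16 subtracts $Z$ from both numbers. If $n=0$, then $A\le B$, strictly so when $\sigma>s$. It therefore suffices to compare $A$ and $B$ for $1\le n\le15$ and $0\le r\le15$. We speak of a *carry* if $n+r\ge16$. Then we have
$$A\le16+s\ \ \text{(no carry)},\qquad A=Z+len(n+r-16,s)\le Z+len(r,s)\ \ \text{(carry)}.\tag{3}$$

The tail takes one EOB code under $Q'$. Under $Q$ it takes at least as many bits, with one exception. A luminance tail consisting of position 63 alone, with fine size 1, grows from 3 bits to 4 bits.

For optimized tables there are no fixed lengths to compare. There we will read the fine code of a segment as a description of its coarse symbol, and build a new Huffman table from the cheapest descriptions.

## IV. DETAILED STRATEGY FOR LIMITING THE GROWTH

Proposition 3. *For both typical tables, $A\le\frac{19}{13}B$.*

*Proof.* We may take $\sigma=s$. Suppose first that there is a carry, so that $A-B\le Z-c(n)$ by (3). If $n=1$, then $r=15$, which gives $A-B\le8$ and $B\ge19$. If $n\ge2$, then $A-B\le6$, while (1) and $c(15)=12$ give $B\ge17Z/16+3>13$. In both cases $A-B\le\frac6{13}B$.

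Without a carry, (3) leaves only the cases with $B<\frac{13}{19}(16+s)$. These require $s\le6$, and $B\le11,12,12,13,14,15$ for $s=1,\dots,6$, respectively. For $s=1$, (1) implies $n+r+1\le11$, so that $A=c(n+r+1)\le B$ by Proposition 2. For $s\ge2$, all remaining cases with $A>B$ have $r=0$, and their quotients $A/B$ are as follows:

| $s$ | Luminance | Chrominance |
|---|---|---|
| 2 | 10/9, 11/10, 12/11, 13/11, 14/12 | 13/12 |
| 3 | 10/9, 13/11, 15/12 | 11/10, 13/12 |
| 4 | 13/11, 16/13 | 13/12 |
| 5 | 16/13 | 16/13 |
| 6 | none | 18/15 |

None of them exceeds 5/4. ∎

Proposition 4. *Let $j=5$ for luminance and $j=4$ for chrominance. If $\sigma\ge s+j$, then $A\le B$. For luminance, equality requires $n\equiv3$ and $r\equiv15\pmod{16}$.*

*Proof.* We may take $\sigma=s+j$, so that $s\le10-j$.

Suppose that $h(r,\sigma)=16$. Without a carry, $A\le16+s<B$. With a carry, we use $n+r-16\le n-1$ and $Z-16-j=-10$ to obtain
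$$A-B=h(n+r-16,s)-c(n)-10\le h(n-1,s)-c(n)-10 .$$
For $n\le2$ this is negative, since $h(n-1,s)\le12$. For $n\ge3$ it is at most zero, since $c(n)\ge6$. For luminance, equality needs $c(n)=6$, that is $n=3$, and $h(r-13,s)=16$. As $s\le5$, the latter forces $r=15$.

Suppose now that $h(r,\sigma)<16$. For luminance this means $r=0$ and $s\le3$. There is no carry, and $len(0,\sigma)\ge12+s$. Thus $A\le10<B$ if $n=1$, and $A<17+s\le B$ if $n\ge2$.

For chrominance it means $r\le2$. If $r=1$ or $2$, then $B\ge18+s$, which settles the case without a carry. A carry needs $n\ge14$, and then $c(n)>Z$ and (3) applies. If $r=0$, the values of $len(0,\sigma)-s$ for $s=1,\dots,6$ are $9,10,11,13,14,16$. Hence $B\ge16+s\ge A$ if $n\ge5$, or if $n\ge2$ and $s\ge3$. In the other cases $A\le12+s\le B$. ∎

Proposition 3 uses only $\sigma\ge s$, which holds for both quantizers, and the tail grows by a factor of at most $4/3<19/13$.

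With truncation, $Q'\ge2^jQ$ implies $|D(k)|\ge2^j|D'(k)|$, and hence $\sigma\ge s+j$. By Proposition 4, only the exceptional luminance tail can then grow, and it grows by one bit. When this tail occurs, the segments cover exactly 62 positions. A segment which does not shrink covers 19, 35, or 51 positions, and no sum of these numbers equals 62. So some segment shrinks and pays for the extra bit. We have proved the following:

Theorem 1. *Let $Q\le Q'$, and let any block $f$ be coded with a typical Huffman table.*

*(a) With truncation or rounding, $len_{Q'}(f)\le\frac{19}{13}\,len_Q(f)$.*

*(b) With truncation, $len_{Q'}(f)\le len_Q(f)$ holds for luminance if $Q'\ge32Q$, and for chrominance if $Q'\ge16Q$.*

We turn to optimized tables. The coarse code may need ZRL and EOB codes where the fine code had none. The new table must make room for them and still respect the 16-bit limit.

Proposition 5. *For every admissible table $h$ there is an admissible table $h'$ with the following property. If $Q'\ge8Q$ are Baseline tables and a block can be coded with $(Q,h)$, then its code with $(Q',h')$ is no longer.*

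*Proof.* If $h(\mathrm{EOB})=1$, set $h'(\mathrm{EOB})=1$ and $z=2$. Otherwise set $h'(\mathrm{EOB})=2$ and $z=1$. Let $h'(\mathrm{ZRL})=z$. In both cases these two symbols contribute $3/4$ to $\sum2^{-h'}$, and neither becomes longer. The tail cannot grow, since its fine code contains an EOB code or a non-zero coefficient, and the latter takes at least 2 bits. Moreover, the weights $w(r,s)=2^{z-1-h(r,s)}$ of the symbols of $h$ other than ZRL and EOB have a sum less than 1.

A *description* is a sequence of such symbols $(r_1,s_1),\dots,(r_p,s_p),(r,s)$, where $p\ge0$, together with an integer $d$ satisfying $3\le d\le\min(s-1,8)$. It describes the symbol with size $s-d$ and runlength $\big(r+\sum(r_i+1)\big)\bmod16$. Its *price* is
$$\sum_{i=1}^p\big(h(r_i,s_i)+s_i-z\big)+h(r,s)+d .\tag{4}$$
For each of the 112 symbols of sizes 1 to 7, let $h'$ be the minimum of 16 and the prices of all its descriptions.

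The fine symbols of a segment other than ZRL, together with the drop $d$ in the size of its last coefficient, form a description of its coarse symbol. Indeed, $d\ge3$ because $Q'\ge8Q$. Also $d\le8$, because a coefficient of fine size 10 has amplitude at least 512 and hence coarse size at least 2. The coarse code of the segment has at most $p$ more ZRL codes than the fine code. Adding these $pz$ bits and the $s-d$ amplitude bits to (4) gives exactly the fine length of the listed symbols. Thus no segment grows.

It remains to show that $h'$ is admissible. Let $x_s=2^{-\min(s-1,8)}$. The sum of $2^{-d}$ over the permitted $d$ is
$$\max\big(\tfrac14-x_s,\,0\big)\le\tfrac{63}{255}(1-x_s),$$
where we used $2^{-8}\le x_s\le1$. Furthermore, $2^{-(h(r,s)+s-z)}\le w(r,s)x_s$ and $2^{-h(r,s)}\le w(r,s)$. Summing the geometric series over $p$, we find
$$\sum_{\text{descriptions}}2^{-\text{price}}\le\frac{63}{255}\cdot\frac{\sum w(r,s)(1-x_s)}{1-\sum w(r,s)x_s}\le\frac{63}{255}.$$
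Therefore $\sum2^{-h'}\le\frac34+\frac{63}{255}+\frac{112}{65536}<0.999$. ∎

Applying this to the best table for $Q$, we obtain:

Theorem 2. *With truncation and Baseline tables $Q'\ge8Q$, every image satisfies $len^*_{Q'}\le len^*_Q$.*

## V. CODE-LENGTHS IN PRESCRIBED ORDER

In this section we use the typical luminance table. We call a sequence $Q_1\le\dots\le Q_m$ *unordered* if, for all integers $y_1,\dots,y_m$, there are an image and constants $\alpha$ and $\beta>0$ such that
$$len_{Q_i}(\text{image})=\alpha+\beta y_i\qquad(i=1,\dots,m).$$
The image will be assembled from blocks $U_j$, whose code grows between $Q_j$ and $Q_{j+1}$, and blocks $V_j$, whose code shrinks there. The difficulty is that the code of $U_j$ shrinks at other steps.

Proposition 6. *Let $0\le a\le b<m$. Set $s_i=5$ for $i\le a$, $s_i=4$ for $a<i\le b$, and $s_i=3$ for $i>b$. The sequence of tables is unordered if, for each $j<m$, there are blocks $U_j$ and $V_j$ with the following properties:*

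*(i) Under every $Q_i$, their AC coefficients outside positions 52 and 53 are zero. The size at position 53 is $s_i$ for $U_j$ and 0 for $V_j$.*

*(ii) In both blocks, the size at position 52 is 1 under $Q_j$ and 0 under $Q_{j+1}$.*

*(iii) Let $\sigma_{ij}$ be the size of $U_j$ at position 52 under $Q_i$. If $j\le a$, then $\sigma_{1j}=1$. If $a<j\le b$, then $\sigma_{1j}\le2$ and $\sigma_{a+1,j}=1$.*

*Proof.* Apart from 37 bits for three ZRL codes and the EOB, the length of $U_j$ under $Q_i$ is
$$u_{ij}=len(3,\sigma_{ij})+2s_i\ \ (i\le j),\qquad u_{ij}=16+s_i\ \ (i>j).$$
The square matrix $M_{ij}=u_{i+1,j}-u_{ij}$ has no positive entry off the diagonal. We choose weights $\omega_i>0$ which make all column sums $\sum_i\omega_iM_{ij}$ positive.

Set $\omega_i=1$ for $i\le a$ and $\omega_i=2$ for $a<i\le b$. A column $j\le b$ vanishes in the rows $i>b$. Since $u_{b+1,j}=19$, its weighted sum telescopes to $38-u_{1j}-u_{a+1,j}$. By (iii), this is at least $38-17-20>0$ for $j\le a$, and at least $38-21-15>0$ for $a<j\le b$. A column $j>b$ has $M_{jj}=6$ and vanishes in the rows $i>j$. So it suffices to choose $\omega_{b+1},\omega_{b+2},\dots$ successively large enough.

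It follows that $\mathrm{diag}(\omega)M=(I-P)\Delta$, where $\Delta$ is a positive diagonal matrix and $P\ge0$ has column sums less than 1. The series $\sum P^k$ shows that $M^{-1}$ exists and is nonnegative. This is the standard criterion for an M-matrix [8].

Let $v$ be the vector of successive length differences of the image $V=\{V_1,\dots,V_{m-1}\}$. By (i) and (ii), all its entries are negative. Let $d_i=y_{i+1}-y_i$, and take a positive integer $k$ with $d-kv\ge0$. Then $x=M^{-1}(d-kv)$ is nonnegative and rational. Let $\beta$ be a common denominator of its entries. The image consisting of $\beta x_j$ copies of each $U_j$ and $\beta k$ copies of $V$ has the difference vector $\beta d$. ∎

Condition (ii) needs finer control of $F(52)=F_{46}$ than Proposition 1 provides.

Proposition 7. *There are integer matrices $W_0=0,W_1,W_2,\dots$, where $W_n$ has entries of amplitude at most $\lceil n/8\rceil$, such that $F_{46}$ increases by between 0.65 and 0.93 at each step. All coefficients outside the columns $v=2,6$ vanish. Furthermore, $|F_{42}|<2.62$, and for $u\ne4$ we have $|F_{u6}|<3.7$ and $|F_{u2}|<1.54$. For $u\le2$ we have $|F_{u2}|<0.55$.*

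*Proof.* For an integer $q\ge0$, let $p$ be the integer nearest to $q\tan\frac\pi8$, and let $\rho(q)=(p,-q,q,-p,-p,q,-q,p)$. The one-dimensional DCT of this row has only the components
$$\hat\rho_2=2p\cos\tfrac\pi8-2q\sin\tfrac\pi8,\qquad\hat\rho_6=2p\sin\tfrac\pi8+2q\cos\tfrac\pi8,$$
and $|\hat\rho_2|<0.924$. When $q$ increases by 1, they change by amounts $|\delta_2|<1.083$ and $1.847<\delta_6<2.614$.

For $n=8q+k$ with $0\le k<8$, let row $x$ of $W_n$ be $\varepsilon_x\rho(q+1)$ if $x<k$, and $\varepsilon_x\rho(q)$ otherwise. Each step adds $\delta_6/\sqrt8$ to $F_{46}$, and $|F_{42}|<0.924\sqrt8$. For $u\ne4$, orthogonality gives $F_{uv}=\delta_v\sum_{x<k}\varepsilon_xK_{xu}$. The full sum over $x$ vanishes, so the partial sum has amplitude at most $\frac12\sum_x|K_{xu}|\le\sqrt2$. For $u\le2$, direct evaluation shows that its amplitude is less than $1/2$. ∎

We apply these propositions to two families of tables. In both, $V_j=W_n$ and $U_j=G+W_{n'}$, where the fixed block $G$ supplies the coefficient at position 53.

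First let $Q_i=t_iQ_1$ be integer tables with $1=t_1<\dots<t_m<8$, such that $Q_1\ge6$ and $Q_m(52),Q_m(53)\le105$. Take $G$ from Proposition 1 with the single non-zero target $a(53)=4Q_m(53)+2$. Since $Q_m(53)\le8Q_1(53)-1$, we have
$$4Q_m(53)<F(53)<32Q_1(53).$$
The sizes at position 53 therefore lie in $\{3,4,5\}$, and they define $a$ and $b$. Choose $n$ and $n'$ so that both blocks have $F(52)\in[Q_j(52),Q_j(52)+1)$. Then $n,n'\le166$, and the pixel amplitudes are at most $102+21$. All other AC amplitudes are less than $2+3.7<6$, so (i) and (ii) hold.

The quantized value at position 52 under $Q_i$ is $\lfloor t_j/t_i\rfloor$. If $j\le a$, then $F(53)\ge16Q_j(53)$, so $t_j<2$. If $a<j\le b$, then $8Q_j(53)\le F(53)<16Q_{a+1}(53)$, so $t_j<4$ and $t_j<2t_{a+1}$. This is (iii).

Second, consider the tables of the Independent JPEG Group (IJG) [9], with rounding. At quality $p$, each entry $Q_0$ of Table K.1 of [1] becomes $\lfloor(SQ_0+50)/100\rfloor$. Here $S=200-2p$ for $p\ge50$, and $S=\lfloor5000/p\rfloor$ otherwise. Let $Q_i$ belong to quality $91-i$, for $i=1,\dots,61$.

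The entries of K.1 at positions 52 and 53 are 103 and 62. Since $S$ increases by at least 2 at each step, so does $Q_i(52)$. In $Q_1$, column 2 is $(2,3,3,4,7,11,16,19)$, and the entries of column 6 are at least 10. The entries with $u$ and $v$ both odd are at least 3, except for the entry 2 at $(1,1)$.

Let $G$ change sign under each of the reflections $x\mapsto7-x$ and $y\mapsto7-y$, and have the upper left quarter
$$\begin{pmatrix}15&-43&64&-75\\-3&10&-15&18\\-18&50&-75&89\\-10&28&-42&50\end{pmatrix}.$$
Its coefficients vanish unless $u$ and $v$ are odd. One finds $F_{37}\approx368.6$ and $|F_{11}|<0.2$, and all other amplitudes are less than 1.4. Choose $n$ and $n'$ so that $F(52)\in[\frac12Q_j(52),\frac12Q_j(52)+1)$. The pixel amplitudes are then at most $89+17$. The relevant factors are:

| $i$ | 1 | 9 | 10 | 30 | 31 | 61 |
|---|---|---|---|---|---|---|
| $Q_i(52)$ | 21 | 37 | 39 | 80 | 82 | 171 |
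| $Q_i(53)$ | 12 | 22 | 24 | 48 | 50 | 103 |
| $D(53)$ | 31 | 17 | 15 | 8 | 7 | 4 |

Together with Proposition 7, this gives (i) and (ii) with $a=9$ and $b=30$. For $j\le9$ we have $F(52)<19.5<1.5\cdot21$. For $j\le30$ we have $F(52)<41$, which is less than both $3.5\cdot21$ and $1.5\cdot39$. This is (iii). In summary:

Theorem 3. *With the typical luminance table, the following sequences are unordered:*

*(a) with truncation, all integer tables $t_iQ_1$ such that $1=t_1<\dots<t_m<8$, all factors are at least 6, and the factors at positions 52 and 53 are at most 105;*

*(b) with rounding, the IJG tables of the qualities $90,89,\dots,30$.*

*In particular, there is a grayscale image whose AC code becomes strictly shorter at every step from quality 30 up to quality 90.*

## VI. CALCULATION AND RESULTS

We now calculate examples for Theorems 1 and 2. They use truncation, and targets $a(k)$ which are not mentioned are zero.

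1. Let $Q\equiv5$ and $Q'\equiv9$. Divide the 63 positions into three segments of length 5 and eight of length 6. Give the last two positions of each segment the targets 7 and 38. The targets sum to 495, so Proposition 1 yields a block. For luminance, each segment takes $7+6=13$ bits under $Q$ and 19 bits under $Q'$, and there is no EOB.

2. Let $Q\equiv1$ and $Q'\equiv31$. Take the block with the constant rows $17,-49,73,-86,86,-73,49,-17$. Add 1 where $x\in\{0,7\}$ and $y\in\{1,6\}$, and subtract 1 where $x\in\{3,4\}$ and $y\in\{2,4\}$. Then $F(3)\approx1.31$ and $F(35)\approx496.6$, and all other amplitudes are less than 0.85. The luminance lengths are $6+11+25+4$ under $Q$ and $22+21+4$ under $Q'$.

3. Let $Q\equiv4$ and $Q'\equiv63$, and apply Proposition 1 to $a(4)=6$, $a(5)=254$. The chrominance lengths are $6+12+2$ and $19+2$.

4. Let $Q\equiv4$ and $Q'\equiv31$. Write $T$ for the symbol $(14,1)$, and consider blocks with the fine symbols
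$$T^{\,j},\ (\ell-1,s),\ T^{\,2-j},\ (17-\ell,s),\ T\qquad(j=0,1,2;\ \ \ell=3,6,9,12,15),$$
where exponents denote repetition. These symbols fill all 63 positions. Under $Q'$, the three coefficients coded by $T$ are to vanish, and the other two are to have size $s'$. For each $(j,\ell)$ we take 4, 2, 2, and 1 blocks with $(s,s')=(4,2),(4,1),(6,4)$, and $(6,3)$, respectively. Proposition 1 provides these 135 blocks. The target for $T$ is 6, and the targets for the four types are 63 (at marked positions), 40, 250, and 140.

   Under $Q$, give $T$ a 1-bit code, the five symbols of size 4 codes of 4 bits, and the five symbols of size 6 codes of 5 bits. This is admissible, so $len^*_Q\le405\cdot2+180\cdot8+90\cdot11=3240$.

   Under $Q'$, the sequence $T^j,(\ell-1,s)$ becomes $j$ ZRL codes followed by $(\ell-1-j,s')$. Hence the image has 270 ZRL codes, 135 EOB codes, and 630 amplitude bits. For each runlength $0,\dots,14$ it has four symbols, with frequencies 8, 4, 4, and 2. For the frequencies $N=270,135,8,4,2$, the minimum of $Nh+1024\cdot2^{-h}$ over integers $h$ is $782,526,64,36,20$, respectively. Since $\sum2^{-h}<1$, we conclude that
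$$len^*_{Q'}\ge630+782+526+15\,(64+36+36+20)-1024=3254 .$$

Table II: AC code-lengths of the examples in bits

| Example | Huffman table | $Q'/Q$ | Fine | Coarse |
|---|---|---|---|---|
| 1 | Luminance | 1.8 | 143 | 209 |
| 2 | Luminance | 31 | 46 | 47 |
| 3 | Chrominance | 15.75 | 20 | 21 |
| 4 | Optimized | 7.75 | ≤ 3240 | ≥ 3254 |

Table II proves the following:

Theorem 4. *With truncation and constant Baseline tables, a luminance block attains the factor 19/13. The numbers 32, 16, and 8 in Theorems 1 and 2 cannot be replaced by 31, 15.75, and 7.75, respectively.*

Finally, let $L(Q)$ be the maximum luminance code-length over all blocks. As in [2], let $Q_2$ be obtained from $Q$ by rounding each factor down to a power of 2. We choose
$$Q(1)=255,\qquad Q(15)=Q(19)=Q(54)=512,\qquad Q(k)=1024\ \text{ otherwise}.\tag{5}$$
Then $Q_2$ differs from $Q$ only in $Q_2(1)=128$, and only the four named positions can be non-zero. The cube couples these positions.

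Proposition 8. *If a block has $|F_{05}|,|F_{41}|,|F_{47}|\ge512$, then $128<|F_{01}|<512$.*

*Proof.* The upper bound follows from $\sum F(k)^2<2^{20}$. For $y=0,\dots,3$ define
$$g_y=2^{-11}\sum_x(f_{xy}-f_{x,7-y}),\quad p_y=2^{-11}\sum_x\varepsilon_x(f_{xy}-f_{x,7-y}),\quad\kappa_v(y)=\cos\tfrac{(2y+1)v\pi}{16}.$$
For odd $v$ we have $F_{0v}=256\sqrt2\,g\cdot\kappa_v$ and $F_{4v}=256\sqrt2\,p\cdot\kappa_v$. The pixel range gives $|g_y\pm p_y|\le1$, that is, $|g_y|+|p_y|\le1$. Hence for all vectors $\xi$ and $\eta$,
$$g\cdot\xi+p\cdot\eta\le\sum_y\max(|\xi_y|,|\eta_y|).\tag{6}$$

Changing the signs of $g$ and $p$ if necessary, we may assume that $g\cdot\kappa_5\ge\sqrt2$ and $p\cdot\kappa_1\ge\sqrt2$. For $\xi=\kappa_5$ and $\eta=\kappa_1-\kappa_7$, the right side of (6) is less than $3.63<3\sqrt2$. This excludes $p\cdot\kappa_7\le-\sqrt2$, so $p\cdot\kappa_7\ge\sqrt2$. Now take
$$\xi=\kappa_5+0.6\kappa_1\approx(1.144,-0.482,0.528,0.949),\qquad\eta=\kappa_1+\kappa_7\approx(1.176,0.276,1.387,-0.786).$$
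The right side of (6) is less than 4, so $0.6\,g\cdot\kappa_1<4-3\sqrt2$. Thus $g\cdot\kappa_1<-0.4$, and $|F_{01}|>144$. ∎

Consider any block under $Q_2$. The size at position 1 is at most 3, and the other sizes are at most 1. If position 54 is zero, the length is at most $6+17+17+4=44$. Otherwise Table I gives these lengths:

| Non-zero among positions 15, 19 | Size 0 at position 1 | Size 1, 2, 3 at position 1 |
|---|---|---|
| neither | 45 | 47, 48, 50 |
| 15 | 51 | 49, 50, 52 |
| 19 | 49 | 51, 52, 54 |
| both | 56 | 54, 55, 57 |

Proposition 8 excludes the entries 56 and 57, so $L(Q_2)\le55$.

On the other hand, consider the block with $f_{x,7-y}=-f_{xy}$ whose row $x$ begins with $(127,-124,127,17)$ if $\varepsilon_x=1$, and with $(-127,-124,-127,127)$ if $\varepsilon_x=-1$. It has $F_{01}\approx-251.9$, $F_{05}\approx513.3$, $F_{41}\approx521.5$, and $F_{47}\approx521.3$. Under $Q$ it therefore takes 56 bits. We have proved:

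Theorem 5. *For the non-Baseline table (5), with truncation and the typical luminance table, $L(Q_2)\le55<56\le L(Q)$.*

The proof of $L(Q_2)\le55$ does not use that the pixels are integers. Hence [2, Proposition 3] does not extend from the ball to the rotated cube, with or without the restriction to integer pixels.

## VII. DISCUSSION

The upper limits of [2] are not affected by Theorem 5, since the power-of-2 table is used there only on the ball. The theorem shows that, for general tables, the enlargement to the ball cannot be omitted from that argument.

For rate control, Theorem 1(a) turns one trial encoding into an upper limit for all coarser tables. With truncation, a luminance image which exceeds its AC budget under some table also exceeds it under every table which is at least 32 times finer. By Theorem 3(b), however, any subset of the qualities 30 to 90 can be the set of settings at which an image meets its budget. A search which skips some settings, such as bisection, may therefore miss the only one that fits. Our images are constructed for this purpose, and we make no claim about how often photographs behave in this way.

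All results assume the exact DCT, and count neither stuffed bytes nor the transmission of the tables. We have not determined the counterparts of 32, 16, and 8 for a rounding quantizer, nor the largest growth factor for optimized Huffman tables. It also remains open whether $L(Q_2)<L(Q)$ can occur for a Baseline table.
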